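# Minimax Frobenius Rates for Grouped Heterogeneous Gaussian Graphical Models with Overlapping Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the grouped heterogeneous Gaussian graphical model, clusters of observations share sparse Gaussian components and differ in their mixture probabilities. The existing consistency theorem concerns a local maximum of a penalized likelihood, takes the number of groups as known, and needs components that barely overlap. We remove these restrictions with a new, computationally expensive estimator. We assume boundedly many components, bounded spectra and mean entries, pooled mixture probabilities bounded below, and at least three observations per cluster. Any fixed separation then gives the known Frobenius rate. When the separation vanishes no faster than a specified small power of the ratio of model dimension to sample size, we determine the minimax Frobenius rate for the precision matrices. It is sharp jointly in dimension, sparsity, separation, common cluster size and between-cluster heterogeneity. Groups that are sufficiently large and distinct are counted consistently and recovered with exponentially small error. The main tool is an inverse inequality for Gaussian mixtures whose constants do not depend on the dimension.

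*Key words and phrases:* Clustered data, Gaussian graphical models, Inverse inequalities, Minimax rates, Overlapping components.

## 1. Introduction

Suppose that observations in $\mathbb R^p$ come from $m$ known clusters, such as hospitals or laboratories, each a blend of the same $K_0$ unobserved subpopulations. In the model of Zeng, Ma and Zhang (in press), the observations are independent, and the $n_i$ observations of cluster $i$ have density

$$f_i=\sum_{l=1}^{K_0}\pi_{il}^*f_{\theta_l^*},\qquad i=1,\dots,m. \tag{1.1}$$

Here $f_\theta$ is the Gaussian density with mean and precision matrix $\theta=(\mu,\Theta)$. Each $\Theta_l^*$ has at most $s$ nonzero off-diagonal entries, which define its network. The vectors $\pi_i^*$ take $G$ distinct values, and the group label $g_i^*$ records which value cluster $i$ takes. Write $N=\sum_in_i$, $n=N/m$ and $\omega_i=n_i/N$.

The model joins the grouped mixtures of Sugasawa (2021) with the network mixtures of Hao et al. (2018) and Ren et al. (2022). Theorem 1 of Zeng, Ma and Zhang states that some local maximum of a penalized likelihood recovers $K_0$ and the supports, has Frobenius error $O_p(\sqrt{(s+p)\log p/N})$, and misassigns a fraction of clusters smaller than every negative power of the smallest cluster size. Their Condition 3 requires the overlap between components to vanish as $p$ grows. Their Remark 2 leaves the selection of $G$ open.

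Overlapping components have mainly been studied in a single sample. Heinrich and Kahn (2018) found the worst-case univariate rates. For Gaussian location mixtures, Doss et al. (2023) split the minimax rate into a dimension-dependent and a dimension-free term, and Nguyen et al. (2026a) tracked the effect of separation. The closest result is that of Nguyen et al. (2026b), who obtained separation-dependent minimax rates with unequal covariances in fixed dimension. Nguyen and Ho (2026) treated Gaussian topic locations in grouped data with Dirichlet probabilities. Liu and Moitra (2021) and Bakshi et al. (2022) proved dimension-free identifiability bounds, but of Hölder type, which do not give sharp rates.

To describe our result, put $\rho(\theta,\theta')=\|\mu-\mu'\|_2^2+\|\Theta-\Theta'\|_F$, whose square root is a metric. Measure separation and heterogeneity by

$$\Delta=1\wedge\min_{l\ne l'}\rho(\theta_l^*,\theta_{l'}^*),\qquad \sigma=\Delta^{K_0-1},\qquad \kappa=\lambda_{\min}\Big(\sum_i\omega_i\pi_i^*\pi_i^{*\top}\Big)\ge0 .$$

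Let $D=p+s\log(ep^2/s)$ and $D_*=(s+p)\log N$, where $0\le s<p^2$ and $D=p$ if $s=0$. Define

$$\varepsilon(d)=\sqrt{\frac{d+\sigma^{-2}}{N\mathcal I}},\qquad \mathcal I=\sigma^2+\min(\kappa,\,n\kappa^2\sigma^2). \tag{1.2}$$

This article makes two contributions, both under the conditions of Section 3. First, we obtain all four conclusions of the earlier theorem for overlapping components, with an exponential grouping error, a weaker minimum signal condition and a consistent estimate of $G$. Second, we show that $\varepsilon(D)$ is the minimax Frobenius rate when $N\ge C\sigma^{-16}D_*^2/D$, the lower bound being for equal cluster sizes. For fixed $p$ and $\kappa=0$, it reduces to the rate $\sigma^{-2}N^{-1/2}$ of Nguyen et al. (2026b). Separation is measured in Frobenius norm, so it may be spread over many entries and be negligible in every low-dimensional marginal.

Section 2 defines the estimator, Section 3 states its properties, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials that follow.

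## 2. Methods

The inputs are an upper bound $K$ on $K_0$, the sparsity bound $s$, and a constant $\beta>1$. Let $\Xi$ consist of all $(\mu,\Theta)$ such that $\|\mu\|_\infty\le\beta$, the spectrum of $\Theta$ lies in $[1/\beta,\beta]$, and $\Theta$ has at most $s$ nonzero off-diagonal entries.

Pairs $\delta=(\delta_\mu,\delta_\Theta)$ of a vector and a symmetric matrix carry the Euclidean norm $\|\delta\|^2=\|\delta_\mu\|_2^2+\|\delta_\Theta\|_F^2$. We write $\delta^\lambda=(\sqrt\lambda\,\delta_\mu,\delta_\Theta)$, and $\dot f_\theta[\delta]$ for the derivative of $f_\theta$ in direction $\delta$. Split each cluster into three parts of size at least $\lfloor n_i/3\rfloor$, with empirical measures $\mathbb P_i^{(1)},\mathbb P_i^{(2)},\mathbb P_i^{(3)}$.

### 2.1 Pilot estimation

We start from the minimum distance method of Yatracos (1985). Take a minimal $1/N$-net of $\Xi$. Let $\mathcal F_k$ be the mixtures of at most $k$ net points whose weights are multiples of $1/N$. Let $\widehat K_0$ be the smallest $k\le K$ for which some $\tilde f\in\mathcal F_k$ satisfies

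$$\max_{f,f'\in\mathcal F_K}\Big|\sum_i\omega_i\mathbb P_i^{(1)}(f>f')-\int_{f>f'}\tilde f\Big|\le C_0\sqrt{D_*/N}, \tag{2.3}$$

where $C_0=C_0(K,\beta)$ is large. Choose such an $\tilde f=\sum_l\tilde\pi_lf_{\tilde\theta_l}$, and compute $\tilde\Delta$ and $\tilde\sigma$ from its components. If there is no fit, or if $\widehat K_0=1$, the remaining output is arbitrary.

Lemma 2 provides a vector function $\chi$ with $\int\chi f_{\tilde\theta_l}=e_l$, the $l$th coordinate vector, and $\|\chi\|_\infty\le C/\tilde\sigma$. Set $\hat\pi_i=\mathbb P_i^{(2)}\chi$.

### 2.2 Refinement

Let $\mathcal A\subset\mathbb R^m$ be spanned by $(\omega_i)_i$ and the vectors $(\omega_i\hat\pi_{ik})_i$, $k\le\widehat K_0$. Put $\nu(a)^2=\sum_ia_i^2/n_i$. For each $l$, minimize $\nu(a)$ over $a\in\mathcal A$ subject to

$$\sum_ia_i\mathbb P_i^{(3)}\chi=e_l. \tag{2.4}$$

We choose weights $a$, a number $\Lambda$, and a space $\mathcal T$ of functions $F=\sum_k(w_kf_{\tilde\theta_k}+\dot f_{\tilde\theta_k}[\delta_k])$ as follows.

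- *Contrast case.* If the minimum is at most $1/(\tilde\sigma\sqrt N)$, keep the minimizer and set $\Lambda=1$. Let $\mathcal T$ contain the $F$ with $\delta_k=0$ for $k\ne l$.
- *Pooled case.* Otherwise, set $a_i=\omega_i/\tilde\pi_l$ and $\Lambda=1/\tilde\sigma$. Let $\mathcal T$ contain all such $F$.

For every unit pair $y$, Lemma 2 provides a function $\Psi_y=\psi_y+\sum_jc_j(y)\varphi_j$ such that $\int\Psi_yF=\langle y,\delta_l^{\tilde\Delta}\rangle$ on $\mathcal T$ and

$$\|\psi_y\|_\infty\le C\Lambda,\qquad \sum_jc_j(y)^2\le1,\qquad \sum_j\|\varphi_j\|_\infty^2\le C\Lambda^2/\tilde\sigma^2. \tag{2.5}$$

The $\varphi_j$ do not depend on $y$. Put $T(y)=\sum_ia_i\mathbb P_i^{(3)}\Psi_y$.

For each support with at most $2s$ off-diagonal entries, take a minimal $1/2$-net of the corresponding unit sphere, leaving the mean and diagonal unrestricted. Let $\mathcal N$ be the union of these nets, so that $\log|\mathcal N|\le CD$. The estimator is

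$$\hat\theta_l\in\arg\min_{\theta\in\Xi}\ \max_{y\in\mathcal N}\big|T(y)-\langle y,(\theta-\tilde\theta_l)^{\tilde\Delta}\rangle\big|. \tag{2.6}$$

For support recovery we use $\check\theta_l$, defined by $\langle y,(\check\theta_l-\tilde\theta_l)^{\tilde\Delta}\rangle=T(y)$ for $y$ in the standard orthonormal basis.

**Rationale** This is a one-step correction of the pilot. By (2.5), the largest amplification of noise affects only the common functions $\varphi_j$, so it is not multiplied by $\sqrt D$. The contrast imitates the weights used for known mixture probabilities (Maiboroda and Sugakova (2012)). Here the probabilities are unknown, and one part of a cluster serves as an instrument for another, as in multi-view moment methods (Anandkumar, Hsu and Kakade (2012)).

### 2.3 Grouping

For a tuning parameter $t$, put $R=\|\chi\|_\infty\sqrt{10t/\min_in_i}$, and compare the $\hat\pi_i$ in maximum norm. Call cluster $i$ dense if at least $me^{-t/2}$ of the $\hat\pi_j$ lie within $2R$ of $\hat\pi_i$. Choose a maximal set of dense clusters whose pairwise distances exceed $6R$. Let $\widehat G$ be its size, and let $\hat g_i$ index its member nearest to $\hat\pi_i$.

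**Remark 1** The estimators $\widehat K_0$ and $\hat\theta_l$ need no initial value and no knowledge of $G$, $\Delta$ or $\kappa$. They require exponential searches. We make no claim about the penalized likelihood or the ECM algorithm of Zeng, Ma and Zhang.

## 3. Theoretical properties

Fix $\eta\in(0,1)$. Unless stated otherwise, positive constants $c,C$ depend only on $K,\beta,\eta$.

**Condition 1.** $2\le K_0\le K$, and $\theta_1^*,\dots,\theta_{K_0}^*$ are distinct elements of $\Xi$.

**Condition 2.** $3\le n_1\le\dots\le n_m$, and $\bar\pi_l=\sum_i\omega_i\pi_{il}^*\ge1/\beta$ for every $l$.

**Condition 3.** $N\ge C\sigma^{-14}D_*$ for a sufficiently large $C$.

Condition 1 places no separate bound on the row sums of $\Theta_l^*$, and distances between components may diverge. The bound on $\bar\pi_l$ is not displayed in the earlier theorem, but a component with a vanishing share of the sample cannot be estimated at its rate. Individual probabilities, and $\kappa$, may be zero.

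**Theorem 1.** *Under Conditions 1–3, the following hold with probability at least $1-\eta$, after relabeling.*

1. *(Consistency of $\widehat G$ and $\hat g_i$) Suppose that distinct probability vectors differ by at least $\gamma$ in maximum norm, that $C\le t\le cn_1\sigma^2\gamma^2$, and that every group has at least $2me^{-t/2}$ clusters. Then $\widehat G=G$ and*
$$\frac1m\sum_i\mathbf 1(\hat g_i\ne g_i^*)\le C\exp(-cn_1\sigma^2\gamma^2).$$
2. *(Consistency of $\widehat K_0$) $\widehat K_0=K_0$.*
3. *(Rate of convergence)*
$$\sum_l\big(\sqrt\Delta\,\|\hat\mu_l-\mu_l^*\|_2+\|\widehat\Theta_l-\Theta_l^*\|_F\big)\le C\{\varepsilon(D)+\sigma^{-8}D_*/N\}.$$
4. *(Sparsistency) Every entry of $(\check\theta_l-\theta_l^*)^\Delta$ has absolute value at most*
$$u=C\{\varepsilon(\log p)+\sigma^{-8}D_*/N\}.$$
*Hence thresholding $\check\theta_l^\Delta$ at $u$ recovers the supports of $\mu_l^*$ and $\Theta_l^*$ if the nonzero entries of $(\theta_l^*)^\Delta$ exceed $2u$ in absolute value.*

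**Remark 2** Suppose that $\Delta$ is bounded below, $p\ge2$, and $x=N/\{(s+p)\log p\}\to\infty$. Then $D_*/N=O(x^{-1}\log x)$, so Condition 3 holds and part 3 gives the earlier rate $O_p(x^{-1/2})$. The minimum signal falls from order $x^{-1/2}$ to order $\sqrt{\log p/N}+D_*/N$. If $n_1\to\infty$ while $\gamma$ and the group proportions stay bounded below, then $t=\sqrt{n_1}$ gives a consistent $\widehat G$ and grouping error $O_p(e^{-c'n_1})$ for some $c'>0$.

**Theorem 2.** *Let $K_0\ge2$ and $\beta\ge4K_0$. There are $c,C>0$, depending only on $K_0$, with the following property. Let $n_i=n\ge3$, $m,p\ge C$, $0<\Delta\le c$, $0\le\kappa\le c$ and $\varepsilon(D)\le\sigma$. Then*

$$\inf_{\widehat\Theta_1,\dots,\widehat\Theta_{K_0}}\ \sup\ P\Big\{\min_{\varpi}\max_l\|\widehat\Theta_{\varpi(l)}-\Theta_l^*\|_F\ge c\,\varepsilon(D)\Big\}\ge\frac14 .$$

*The minimum is over permutations. The supremum is over models satisfying Conditions 1–2 with separation at least $\Delta$ and heterogeneity at least $\kappa$. It may be restricted to zero means and $G\le2^{K_0-1}$.*

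**Remark 3** If also $N\ge C\sigma^{-16}D_*^2/D$, the second term in part 3 is $O(\varepsilon(D))$, and the two theorems match. In this range, the rate $\sqrt{D/N}$ is attainable exactly when either $\Delta\gtrsim1$, or

$$\kappa\gtrsim1\quad\text{and}\quad\Delta\gtrsim\min(n,D)^{-1/(2K_0-2)}.$$

Heterogeneity improves the order of the rate exactly when $\kappa\gg\max(\sigma^2,n^{-1/2})$.

Theorem 1 rests on the following inequalities.

**Proposition 1.** *Let $\theta_0,\dots,\theta_M$ have spectra in $[1/\beta,\beta]$, let $0<\lambda\le1$, and put $F=\sum_{l=0}^M(w_lf_{\theta_l}+\dot f_{\theta_l}[\delta_l])$. The constants below depend only on $M,\beta$ and, in part 1, on $A$.*

1. *Suppose that $M\ge1$, all $\delta_l=0$, and $\rho(\theta_0,\theta_l)\ge\lambda$ for $l\ge2$. Then for every integer $A\ge1$,*
$$|w_0|\{\rho(\theta_0,\theta_1)\wedge\lambda\}\lambda^{M-1}\le C\Big(\|F\|_1+\lambda^A\sum_l|w_l|\Big).$$

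*In parts 2 and 3, suppose that $\rho(\theta_l,\theta_{l'})\ge\lambda$ for all $l\ne l'$.*

2. *We have $\lambda|w_0|+\|\delta_0^\lambda\|\le C\lambda^{-2M}\|F\|_1$. If $\delta_l=0$ for $l\ge1$, then $\|\delta_0^\lambda\|\le C\lambda^{-M}\|F\|_1$. If all $\delta_l=0$, then $|w_0|\le C\lambda^{-M}\|F\|_1$.*
3. *There is a positive semidefinite operator $\mathcal R$, depending only on $\lambda$ and the $\theta_l$, such that $\operatorname{tr}\mathcal R\le C$ and*
$$\|\delta_0^\lambda\|\le C\lambda^{-M}\|F\|_1+\|\mathcal R^{1/2}\delta_0^\lambda\|.$$

## 4. Discussion

Estimating the networks in (1.1) does not require classifying the observations. Overlap lowers the effective sample size to $N\mathcal I$ and raises the effective dimension to $D+\sigma^{-2}$. Variation between clusters can undo the first effect but not the second.

Several questions remain. We have not determined the minimax rate for separations below the range of Remark 3, and the exponents 14 and 16 are not optimized. Optimality is proved for the precision matrices only. We also do not know whether a polynomial-time method attains (1.2).

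## Supplementary Materials

We use three published facts.

- For polynomials of a Gaussian vector, the $L^1$ and $L^k$ norms are equivalent, with constants depending only on $k<\infty$ and the degree (Janson (1997), Chapter 5).
- For a quadratic polynomial $h$ of a Gaussian vector with $E|h|>0$, we have $P(|h|\le uE|h|)\le C\sqrt u$ with $C$ absolute (Carbery and Wright (2001)).
- Convolution with a Gaussian density does not increase the number of sign changes of a finite signed measure on the line (Karlin (1968)).

For spectra in $[1/\beta,\beta]$, the formula for the Gaussian Hellinger affinity and two differentiations of $\log f_\theta$ give

$$\int\sqrt{f_\theta f_{\theta+\delta}}\le e^{-c\|\delta\|^2},\quad \int\frac{\dot f_\theta[\delta]^2}{f_\theta}\le C\|\delta\|^2,\quad \|f_{\theta+\delta}-f_\theta-\dot f_\theta[\delta]\|_1\le C\|\delta\|^2. \tag{S.1}$$

Let $\phi$ be the standard Gaussian density and $f$ that of $N(a,I+B)$, with $\|a\|_2^2+\|B\|_F\le1/4$. Direct integration gives $\int f^3/\phi^2\le C$. By the Cauchy–Schwarz inequality, polynomials $h$ of bounded degree therefore satisfy

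$$\int(hf)^2/\phi\le C\int h^2f. \tag{S.2}$$

### S1. A univariate inequality

Consider

$$U(t)=\sum_{l=0}^MP_l(t)e^{a_lt+b_lt^2/2}$$

with real parameters and real polynomials $P_l$. Say that $U$ has type $(d_0,d)$ if $\deg P_0\le d_0$ and $\deg P_l\le d$ for $l\ge1$. We use only the types $(0,0)$, $(1,1)$, $(2,0)$ and $(2,2)$. Put

$$k=\max(1,d),\qquad S=d_0+2kM,\qquad [U]=\max_{j\le S}|U^{(j)}(0)|.$$

Also put $\rho_l=a_l^2+|b_l|$ and $r^2=\max_l\rho_l$. For $P_0=\sum_jP_{0j}t^j$, let $|P_0|_\lambda=\sum_j\lambda^{(d_0-j)/2}|P_{0j}|$.

**Lemma 1.** *If $a_0=b_0=0$ and $0<\lambda\le\min(1,\rho_1,\dots,\rho_M)$, then*

$$[U]\ge c_M(1+r)^{-S}|P_0|_\lambda\prod_{l=1}^M\rho_l^k .$$

*Proof.* **Step 1: sign changes.** For $v>\max_l|b_l|$, the function $U(t)e^{vt^2/2}$ is the moment generating function of

$$g=\sum_lP_l(-\partial)N(a_l,b_l+v).$$

We show that $g$ has at most $S$ sign changes, adapting an argument of Kalai, Moitra and Valiant (2010). Such a bound survives pointwise limits. We may thus assume that the variances are distinct and that each $P_l$ has its largest permitted degree $d_l$.

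Remove the smallest variance from all terms. The narrowest term becomes $P_l(-\partial)$ applied to a point mass. Approximate it by a finite difference on $d_l+1$ nearby points, and erase the other terms between these points. The masses alternate in sign when the spacing is small. Inserting this block adds at most two sign changes if $d_l\le1$, and at most four if $d_l=2$. Restoring the variance adds none.

Let the spacing tend to zero and repeat with the remaining terms. The last term has at most as many sign changes as its degree. For each of the four types, the total is at most $S$.

**Step 2: growth and splitting.** Keep $S$ fixed. We prove two statements for all subsums, by induction on the number of terms. First, for parameters in any fixed bounded set,

$$|U(t)|\le Ce^{C|t|^2}[U],\qquad t\in\mathbb C. \tag{S.3}$$

Second, call a sum normalized if one exponent is zero and $r=1$. Suppose that $U$ is normalized and that the points $(a_l,b_l)$ indexed by a proper subset $V$ are at distance at least $c'>0$ from the others. Then the subsum $U_V$ satisfies

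$$[U_V]\le C_{c'}[U]. \tag{S.4}$$

Dividing a sum by one of its exponentials changes $[U]$ by a bounded factor. This proves (S.3) when all exponents coincide. Suppose next that $U(t)=U_1(rt)$, where $r\le1$ and $U_1$ is normalized and satisfies (S.3). Since $[U_1]\le r^{-S}[U]$, Cauchy's estimate gives

$$\Big|U(t)-\sum_{j\le S}U^{(j)}(0)t^j/j!\Big|\le Cr|t|^{S+1}e^{C|t|^2}[U]. \tag{S.5}$$

Assume (S.3) for fewer terms, and suppose that (S.4) fails along a sequence. Pass to a subsequence on which all points converge, and group the indices by their limits. There are at least two classes, and $V$ is a union of classes. Rescale the coefficients so that the largest value of $[\cdot]$ among the class sums is one. Then $[U]\to0$.

By induction and (S.5), along a further subsequence each class sum converges locally uniformly to a polynomial times its limiting exponential. At least one polynomial is nonzero. The exponentials have different growth rates as $t\to+\infty$, so the limit $U_\infty$ is nonzero.

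The class sums obey a common bound $Ce^{C|t|^2}$. For large $v$, Fourier inversion and dominated convergence therefore show that the functions $g$ of Step 1 converge pointwise. Their limit $g_\infty$ is nonzero and has at most $S$ sign changes. Some polynomial of degree at most $S$ has the same sign as $g_\infty$, and hence a positive integral against it. But $[U_\infty]=0$ says that the moments of $g_\infty$ through order $S$ vanish. This contradiction proves (S.4).

The points of a normalized sum can be split into two nonempty sets at distance at least $c_M$. Thus (S.4) and induction give (S.3) for normalized sums. The general case follows by rescaling, using (S.5) when $r\le1$.

**Step 3: the lower bound.** Use induction on $M$, the case $M=0$ being immediate. Write $U(t)=U_1(rt)$ with $U_1$ normalized, and split its points as above with $0\in V$. Apply (S.4), and then the induction hypothesis with $\lambda/r^2$. Since $\rho_l/r^2\le1$,

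$$[U_1]\ge cr^{-d_0}|P_0|_\lambda\prod_{l=1}^M(\rho_l/r^2)^k=cr^{-S}|P_0|_\lambda\prod_{l=1}^M\rho_l^k .$$

Finally, $[U]\ge\min(1,r^S)[U_1]$. ∎

### S2. Proof of Proposition 1

Hermite generating functions and random projections appear in Liu and Moitra (2021) and Bakshi et al. (2022). The device here is a real random direction whose covariance has bounded Frobenius norm, although its trace may diverge.

**Step 1: reductions.** Put $W=\sum_l(|w_l|+\|\delta_l\|)$. It suffices to prove every assertion with $\|F\|_1+\lambda^AW$ on the right, for each fixed $A$. Indeed, under pairwise separation, apply this version of the first bound in part 2 to every index, with $A=2M+2$. It gives

$$W\le C\lambda^{-2M-1}\|F\|_1+C\lambda W.$$

The last term is absorbed when $\lambda$ is below a constant, and a larger $\lambda$ can be replaced by that constant. Hence $\lambda^AW\le C\|F\|_1$.

Join two indices when $\|\theta_l-\theta_{l'}\|\le L=C\log(e/\lambda)$. Let $V$ be the connected component of $0$, and set

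$$\Omega=\Big\{\max_{l\in V}f_{\theta_l}\ge\max_{l\notin V}f_{\theta_l}\Big\}.$$

By (S.1), components in $V$ give mass at most $C\lambda^{2A}$ to $\Omega^c$, and the others give at most this mass to $\Omega$. The Cauchy–Schwarz inequality yields $\|F_V\|_1\le\|F\|_1+C\lambda^AW$. Having fewer terms only improves the required bounds. We may therefore assume that $\|\theta_l-\theta_0\|\le ML$ for all $l$.

**Step 2: Hermite coefficients.** Change variables so that $f_{\theta_0}=\phi$, and write the $l$th component as $N(a_l,I+B_l)$. Then

$$\mathcal G(z):=\int e^{z^\top x-\|z\|_2^2/2}F(x)\,dx=\sum_l\big(w_l+\alpha_l^\top z+\tfrac12z^\top E_lz\big)e^{a_l^\top z+z^\top B_lz/2}.$$

The map from $\delta_0^\lambda$ to $(\sqrt\lambda\alpha_0,E_0)$ is linear, with bounded norm and bounded inverse. Also $\rho_l:=\|a_l\|_2^2+\|B_l\|_F\asymp\rho(\theta_0,\theta_l)$. Put $r^2=\max_l\rho_l$, so that $r\le CL$.

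Let $T_j=\nabla^j\mathcal G(0)=\int H_jF$, where $H_j$ is the $j$th Hermite tensor. Set

$$J=4M+4,\qquad \mathcal M=\max_{j\le J}\|T_j\|_F,\qquad \Gamma=(1+r)^{-J}\max(1,r^2/\lambda).$$

We claim that

$$\mathcal M/\Gamma\le C(\|F\|_1+\lambda^AW). \tag{S.6}$$

Suppose first that $r^2\le\sqrt\lambda\le1/4$, so that $\Gamma\ge c$. Put $q=2\lambda^{1/4}\le1$. The function $\mathcal G(z/q)$ has the same form as $\mathcal G$, with all $\rho_l\le1/4$ and coefficients of size at most $Cq^{-2}W$. By (S.2) and Parseval's identity,

$$\sum_jq^{-2j}\|T_j\|_F^2/j!\le Cq^{-4}W^2.$$

Thus $F/\phi$ is within $C\lambda^AW$ in $L^2(\phi)$ of its Hermite expansion through degree $J+4A$. The $L^1(\phi)$ and $L^2(\phi)$ norms of that polynomial are equivalent, which proves (S.6).

In the remaining case, $\Gamma\ge c\lambda^{-1/4}$. Let $h=\langle Y,H_j\rangle$ with $j\le J$ and $\|Y\|_F=1$. The Hermite coefficients of $h^2$ are bounded, and $\|\int H_if_{\theta_l}\|_F\le C(1+r)^i$ for $i\le2J$. So every fixed $L^k(f_{\theta_l})$ norm of $h$ is at most $CL^J$. Truncating $h$ at $\lambda^{-1/4}$ gives

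$$\Big|\int hF\Big|\le\lambda^{-1/4}\|F\|_1+\lambda^{A+1}\int|h|^{4A+5}|F|\le\lambda^{-1/4}\|F\|_1+C\lambda^AW.$$

This again proves (S.6).

**Step 3: random lines.** Let $Y_1,\dots,Y_b$ be a bounded number of nonzero symmetric matrices. Let $Q_j$ be the larger of the positive and negative parts of $Y_j$, normalized so that $\|Q_j\|_F=1$. Then $|\langle Q_j,Y_j\rangle|\ge\|Y_j\|_F/\sqrt2$. Drawing $t_j$ uniformly from $[0,1]$ shows that some $Q=\sum_jt_jQ_j\succeq0$ satisfies

$$\|Q\|_F\le C,\qquad |\langle Q,Y_j\rangle|\ge c\|Y_j\|_F\quad\text{for all }j.$$

Let $\zeta\sim N(0,Q)$. Wick's formula gives $\|E\zeta^{\otimes2i}\|_F\le(2i-1)!!\,\|Q\|_F^i$. Hence $E\langle Y,\zeta^{\otimes i}\rangle^2\le C\|Y\|_F^2$ for every tensor $Y$ of order $i\le J$. Write $T_j[\zeta^{\otimes i}]$ for the partial contraction. Summing over its free indices gives

$$EX^2\le C\mathcal M^2,\qquad X=\max_{0\le i\le j\le J}\|T_j[\zeta^{\otimes i}]\|_F. \tag{S.7}$$

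By the Carbery–Wright and Markov inequalities, with probability at least $3/4$,

$$c\|Y_j\|_F\le|\zeta^\top Y_j\zeta|\le C\|Y_j\|_F,\qquad \|Y_j\zeta\|_2\le C\|Y_j\|_F\quad\text{for all }j. \tag{S.8}$$

Take for the $Y_j$ the nonzero matrices among $a_la_l^\top$, $B_l$, $\alpha_0\alpha_0^\top$ and $E_0$. Choose $\zeta$ satisfying (S.8) and $X\le C\mathcal M$, and apply Lemma 1 to $U(t)=\mathcal G(t\zeta)$. We have $[U]\le X$, and restriction to this line preserves each of $\rho_l$, $\|\alpha_0\|_2$ and $\|E_0\|_F$ up to constants.

Keeping the largest factor in the product of Lemma 1 produces the factor $\max(1,r^2/\lambda)$ in $\Gamma$. Type $(0,0)$ gives

$$|w_0|(\rho_1\wedge\lambda)\lambda^{M-1}\le C\mathcal M/\Gamma .$$

Types $(2,0)$ and $(2,2)$ give, with $k=1$ and $k=2$ respectively,

$$\lambda^{kM}\big(\lambda|w_0|+\sqrt\lambda\|\alpha_0\|_2+\|E_0\|_F\big)\le C\mathcal M/\Gamma.$$

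Together with (S.6), these prove parts 1 and 2.

**Step 4: derivatives across the line.** Now build $Q$ from the $a_la_l^\top$ and $B_l$ only, so that it does not depend on the coefficients of $F$. For $\zeta$ satisfying (S.8), put

$$\mathcal W=\operatorname{span}\{a_l,B_l\zeta:l\le M\},\qquad \mathcal W'=\mathcal W+\sum_lB_l\mathcal W.$$

Both spaces have bounded dimension.

Let $w\in\mathcal W$ and $v\perp\mathcal W'$ be unit vectors. Let $\zeta'$ be $\zeta$ or $\zeta+c_1w$, where $c_1$ is a small constant. By (S.8), restriction to the line through $\zeta'$ still preserves each $\rho_l$ up to constants. Since $v\perp a_l+tB_l\zeta'$,

$$v^\top\nabla\mathcal G(t\zeta')=\sum_l(v^\top\alpha_l+t\,v^\top E_l\zeta')e^{ta_l^\top\zeta'+t^2\zeta'^\top B_l\zeta'/2}.$$

This function has type $(1,1)$ and $[\cdot]\le CX$. Apply Lemma 1 for both choices of $\zeta'$ and subtract. We obtain

$$\sqrt\lambda|v^\top\alpha_0|+|v^\top E_0w|\le C\lambda^{-M}X/\Gamma.$$

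Next let $Y$ be symmetric, with $\|Y\|_F=1$, $Y\mathcal W=0$ and $\langle Y,B_l\rangle=0$ for all $l$. Then

$$\langle Y,\nabla^2\mathcal G(t\zeta)\rangle=\sum_l\langle Y,E_l\rangle e^{ta_l^\top\zeta+t^2\zeta^\top B_l\zeta/2}.$$

This function has type $(0,0)$, so $|\langle Y,E_0\rangle|\le C\lambda^{-M}X/\Gamma$.

The pairs $(v,0)$, $(0,vw^\top+wv^\top)$ and $(0,Y)$ span three mutually orthogonal subspaces, whose sum has bounded codimension. Let $\Pi_\zeta$ be the projection onto its orthogonal complement. Letting $w$ run through an orthonormal basis of $\mathcal W$, we find that $x=(\sqrt\lambda\alpha_0,E_0)$ satisfies

$$\|x\|^2\le C\lambda^{-2M}X^2/\Gamma^2+\langle x,\Pi_\zeta x\rangle.$$

Take expectations conditional on (S.8). The conditional mean of $\Pi_\zeta$ has bounded trace. Now (S.6), (S.7) and a return to the original coordinates prove part 3. ∎

### S3. Proof of Theorem 1

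**Lemma 2.** *The functions $\chi$ and $\Psi_y$ of Section 2 exist. In each of the two cases, they depend only on the pilot and on $l$.*

*Proof.* The pilot components are distinct, because $\widehat K_0$ is minimal. Apply Proposition 1 to them with $\lambda=\tilde\Delta$ and $M=\widehat K_0-1$. Part 2 shows that the coefficients are well-defined linear functions of $F$. Its last bound and the Hahn–Banach theorem in $L^1$ give $\chi$. Write $x(F)=\delta_l^{\tilde\Delta}$.

In the pooled case, part 3 bounds $|\langle y,x(F)\rangle|$ by $C\Lambda\|F\|_1+\|\mathcal R^{1/2}x(F)\|$. The Hahn–Banach theorem on the direct sum of the two normed spaces gives

$$\langle y,x(F)\rangle=\int\psi_yF+\langle c(y),\mathcal R^{1/2}x(F)\rangle,\qquad \|\psi_y\|_\infty\le C\Lambda,\quad\|c(y)\|\le1.$$

Let $(r_j,y_j)$ be the eigenpairs of $\mathcal R$. By part 2, the functional $\sqrt{r_j}\langle y_j,x(F)\rangle$ is represented by some $\varphi_j$ with $\|\varphi_j\|_\infty\le C\sqrt{r_j}/\tilde\sigma^2$. Since $\sum_jr_j\le C$, this gives (2.5).

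In the contrast case, part 2 with $M=0$ gives $\psi_y$ with $\|\psi_y\|_\infty\le C$ and $\int\psi_y\dot f_{\tilde\theta_l}[\delta]=\langle y,\delta^{\tilde\Delta}\rangle$. By the second bound in part 2, the functionals

$$F\mapsto\langle y,x(F)\rangle-\int\psi_yF$$

have norm at most $C/\tilde\sigma$ on $\mathcal T$. They vanish on the derivatives, so they lie in a space of dimension at most $K$. Expand them in an Auerbach basis of that space, and extend the basis to $L^1$. Multiplying the extensions by $C\sqrt K/\tilde\sigma$ gives the $\varphi_j$. ∎

We now prove the theorem. Only boundedly many events are used, so the constants can be chosen to make their total failure probability at most $\eta$.

**Step 1: the pilot.** Let $\bar f=\sum_l\bar\pi_lf_{\theta_l^*}$. Some $f^\circ\in\mathcal F_{K_0}$ is within $C/N$ of $\bar f$ in $L^1$. Moreover, $\log|\mathcal F_K|\le CD_*$, and each part of cluster $i$ has at least $n_i/5$ observations. By Hoeffding's inequality, $f^\circ$ satisfies (2.3) except with probability $e^{-D_*}\le1/N$. Comparing $f^\circ$ with $\tilde f$ on the set $\{\tilde f>f^\circ\}$ then gives

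$$\widehat K_0\le K_0,\qquad \|\tilde f-\bar f\|_1\le\tau:=C\sqrt{D_*/N}.$$

By Condition 3, $\tau/\sigma^7$ is as small as we wish.

Apply part 1 of Proposition 1 to $\bar f-\tilde f$, with $\theta_0=\theta_l^*$, $A=7(K_0-1)$ and $\lambda=c_1\Delta$ for a small $c_1$. If $\rho(\theta_l^*,\tilde\theta_k)\ge\lambda$ for every $k$, we would have $\lambda^{2K_0-1}\le C(\tau+\lambda^A)$, which is false. The $\lambda$-neighborhoods of the true components are disjoint, so each contains exactly one pilot component. This proves part 2 of the theorem and shows that $\tilde\Delta\asymp\Delta$.

Relabel accordingly. A second application, with $\theta_1=\tilde\theta_l$, gives

$$\rho(\theta_l^*,\tilde\theta_l)\le C(\tau+\lambda^A)\lambda^{2-2K_0}.$$

Put $\delta_l=\theta_l^*-\tilde\theta_l$ and $r_0=\max_l\|\delta_l\|$. Then $r_0/\sigma^{5/2}$ is as small as we wish. By (S.1), $\bar f-\tilde f$ is within $Cr_0^2$ in $L^1$ of

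$$\sum_l\big\{(\bar\pi_l-\tilde\pi_l)f_{\tilde\theta_l}+\dot f_{\tilde\theta_l}[\bar\pi_l\delta_l]\big\}.$$

Since $\Delta\ge\sigma$, part 2 of Proposition 1 yields

$$\sigma^3|\bar\pi_l-\tilde\pi_l|+\sigma^{5/2}\|\delta_l\|\le C(\tau+r_0^2).$$

Absorbing $r_0^2$, we conclude that

$$\max_l\big(|\bar\pi_l-\tilde\pi_l|+\|\delta_l\|\big)\le r:=C\sigma^{-3}\tau. \tag{S.9}$$

From now on, condition on the pilot. Let $X$ be the matrix with columns $\int\chi f_{\theta_k^*}$. Then $E\hat\pi_i=X\pi_i^*$. Also $\|X-I\|\le Cr/\sigma\le1/2$ in the operator norms induced by both the Euclidean and the maximum norm.

**Step 2: the weights.** We show that

$$\Lambda\nu(a)\le C(N\mathcal I)^{-1/2}. \tag{S.10}$$

By construction, $\Lambda\nu(a)$ is at most a constant times the smaller of $1/(\sigma\sqrt N)$ and the minimum under (2.4). This proves (S.10) if $\kappa<\sigma^2$.

Otherwise, let $\Pi=\sum_i\omega_iX\pi_i^*\pi_i^{*\top}X^\top\succeq(\kappa/4)I$, and put

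$$u_i=\Pi^{-1/2}\mathbb P_i^{(2)}\chi,\qquad u_i'=\Pi^{-1/2}\mathbb P_i^{(3)}\chi,\qquad H=\sum_i\omega_iu_i'u_i^\top.$$

These vectors are independent, with $Eu_i=Eu_i'$ and $\sum_i\omega_i(Eu_i)(Eu_i)^\top=I$. Their total variances are at most $v/n_i$, where $v=C/(\kappa\sigma^2)\le C\sigma^{-4}$. Hence

$$E\|H-I\|_F^2\le C(v+v^2/n)/N,\qquad E\sum_i\omega_i\|u_i\|_2^2\le K_0+v/n.$$

Condition 3 and Markov's inequality give $\|H^{-1}\|\le2$ and $\sum_i\omega_i\|u_i\|_2^2\le C(1+v/n)$. The weights $a_i'=\omega_iu_i^\top H^{-1}\Pi^{-1/2}e_l$ belong to $\mathcal A$ and satisfy (2.4). Moreover,

$$N\nu(a')^2\le\frac{C(1+v/n)}{\kappa}\le\frac{C}{\min(\kappa,n\kappa^2\sigma^2)}.$$

This proves (S.10).

**Step 3: the noise.** Condition also on the second parts, which fixes $\mathcal A$. Put

$$Z_a(\psi)=\sum_ia_i\Big(\mathbb P_i^{(3)}\psi-\int\psi f_i\Big),\qquad Z(\psi)=\sup_{0\ne a\in\mathcal A}|Z_a(\psi)|/\nu(a).$$

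Hoeffding's inequality, applied to a $\nu$-orthonormal basis of $\mathcal A$, gives

$$P\{Z(\psi)>z\|\psi\|_\infty\}\le Ce^{-cz^2}.$$

Use a union bound for the $\psi_y$, and Markov's inequality for $\sum_jZ(\varphi_j)^2$. Do this for the functions of both cases. By (2.5) and (S.10),

$$\max_{y\in\mathcal N}|Z_a(\Psi_y)|\le C\Lambda\nu(a)(\sqrt D+\sigma^{-1})\le C\varepsilon(D). \tag{S.11}$$

For $y$ in the standard basis, the same argument gives the bound $C\varepsilon(\log p)$. Likewise $Z(\chi_k)\le C/\sigma$ for every $k$.

**Step 4: the bias.** Write $\sum_ia_if_i=\sum_kw_kf_{\theta_k^*}$, where $w=\sum_ia_i\pi_i^*$.

In the pooled case, $w$ is bounded and $|w_l-1|\le Cr$. By (S.1), $\sum_ia_if_i$ is within $Cr^2$ in $L^1$ of an element of $\mathcal T$ whose $l$th derivative coefficient is $\delta_l$. Here $\|\Psi_y\|_\infty\le C/\sigma^2$.

In the contrast case, (2.4) gives $\|Xw-e_l\|_2\le C\nu(a)/\sigma\le Cr/\sigma$, and hence $\|w-e_l\|_2\le Cr/\sigma$. Thus $\sum_ia_if_i$ is within $Cr^2/\sigma$ of

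$$\sum_kw_kf_{\tilde\theta_k}+\dot f_{\tilde\theta_l}[\delta_l]\in\mathcal T.$$

Here $\|\Psi_y\|_\infty\le C/\sigma$.

In both cases the bias is at most $Cr^2/\sigma^2$, so

$$|T(y)-\langle y,\delta_l^{\tilde\Delta}\rangle|\le|Z_a(\Psi_y)|+C\sigma^{-8}D_*/N. \tag{S.12}$$

Taking $y$ in the standard basis proves part 4. The difference $\hat\theta_l-\theta_l^*$ has at most $2s$ nonzero off-diagonal entries. The net property and (2.6) therefore give

$$\|(\hat\theta_l-\theta_l^*)^{\tilde\Delta}\|\le4\max_{y\in\mathcal N}|T(y)-\langle y,\delta_l^{\tilde\Delta}\rangle|.$$

With (S.11) and (S.12), this proves part 3.

**Step 5: the groups.** The $G$ centers $X\pi_i^*$ are at least $\gamma/2\ge24R$ apart. Call cluster $i$ good if $\|\hat\pi_i-X\pi_i^*\|_\infty\le R$. By Hoeffding's inequality, a cluster fails to be good with probability at most $2Ke^{-t}$. Except with probability $2Ke^{-t/2}$, fewer than $me^{-t/2}$ clusters fail.

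Every dense cluster then has a good cluster within $2R$, so it lies within $3R$ of a center. Every group has more than $me^{-t/2}$ good clusters, and all of them are dense. The chosen maximal set thus has exactly one member within $3R$ of each center, and $\widehat G=G$.

A cluster is misassigned only if $\|\hat\pi_i-X\pi_i^*\|_\infty\ge\gamma/8$. This has probability at most $2K\exp(-cn_1\sigma^2\gamma^2)$. Markov's inequality proves part 1. ∎

### S4. Proof of Theorem 2

We first bound the information in a cluster whose group is hidden.

**Lemma 3.** *Let $\xi$ be uniform on $\{\pm1\}^q$. Suppose that $f_\xi=v_0+\sum_{j=1}^q\xi_jv_j$ and $f_\xi'=v_0'+\sum_{j=1}^q\xi_jv_j'$ are positive densities for every $\xi$. Put $\|v\|_\circ^2=\max_\xi\int v^2/f_\xi$, $d_j=\|v_j'-v_j\|_\circ$ and $b_j=\max(\|v_j\|_\circ,\|v_j'\|_\circ)$. Then*

$$\mathrm{KL}\big(Ef_\xi'^{\otimes n}\,\big\|\,Ef_\xi^{\otimes n}\big)\le C_q\sum_{j=0}^qnd_j^2\min(1,nb_j^2).$$

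*Proof.* Call $j$ weak if $nb_j^2<1$, and strong otherwise. Index $0$ is strong, since $\int v_0=1$. By convexity, the divergence is at most $Cn\sum_jd_j^2$, and each weak index has $nd_j^2\le4$. This suffices if some strong index has $nd_j^2\ge1$.

Otherwise, use convexity to condition on the strong signs, and fix one remaining density $f=f_\xi$. The conditional mixture is at least $2^{-q}f^{\otimes n}$. The divergence is therefore at most $2^q$ times the squared distance between the two conditional mixtures in $L^2(1/f^{\otimes n})$.

Replace $v_j$ by $v_j'$ one index at a time. Every function that occurs has the form $f+u$, with $\int u=0$ and $\int u^2/f\le C/n$. The map $\Phi(u)=(f+u)^{\otimes n}$ satisfies

$$\|\Phi(u)\|^2=\Big(1+\int|u|^2/f\Big)^n,$$

also for complex $u$ with $\int u=0$. On the relevant ball, Cauchy's estimate bounds its first two derivatives by $C\sqrt n$ and $Cn$.

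A strong replacement thus changes the mixture by at most $C\sqrt n\,d_j$. For a weak one, average over $\xi_j$ first. The derivative of $v\mapsto\{\Phi(u+v)+\Phi(u-v)\}/2$ has norm at most $Cn\|v\|_\circ$, so the change is at most $Cnb_jd_j$. Sum these bounds and square. ∎

**Step 1: a family of models.** Put $q=K_0-1$. Let $\pi^0$ be uniform on $\{2,4,\dots,2K_0\}$. Let $P_0=1,P_1,\dots,P_q$ be its orthogonal polynomials, scaled so that $\sum_{j\ge1}|P_j|\le1/2$ on $[0,2K_0+1]$.

We use moment matching, as in Heinrich and Kahn (2018). The map from $K_0$ atoms and weights to the moments of orders $0,\dots,2q+1$ has an invertible, confluent Vandermonde, Jacobian. So there is a smooth curve $\pi^u$, for small $u$, that preserves the moments through order $2q$ and increases the next moment by $u$. Some atom has nonzero velocity at $u=0$. Otherwise, the first $K_0$ moment equations would force the weights to have zero velocity too.

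Let $E$ be symmetric, with zero first row and $\|E\|_F=1$. Let $f_{y,z}$ be the centered Gaussian density with precision matrix $I+ye_1e_1^\top+zE$. The model indexed by $(u,h,E)$ has components $f_{\Delta x,hP_q(x)}$, where $x$ runs over the atoms of $\pi^u$.

Put $\varsigma_0=1$ and $\varsigma_j=\sqrt{C_1\kappa}\le1$ for $j\ge1$. Independently for each cluster, draw uniform signs $\xi$ and use the mixture probabilities

$$\pi^u(x)\Big\{1+\sum_{j=1}^q\varsigma_j\xi_jP_j(x)\Big\}.$$

For $m\ge C$, Chebyshev's inequality shows that the empirical second moment matrix of $(1,\xi)$ is at least $I/2$ with probability at least $0.95$. The matrix $(\pi^u(x)P_j(x))_{x,j}$ has a bounded inverse, so on this event the heterogeneity is at least $\kappa$ if $C_1$ is large. For small $u,h,\Delta$ and admissibly sparse $E$, all other restrictions of the theorem hold.

In Lemma 3, we have

$$v_j=\varsigma_j\int P_j(x)f_{\Delta x,hP_q(x)}\,d\pi^u(x).$$

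The reference model is $u=h=0$, whose cluster densities are at least $cf_{2\Delta,0}$. The first derivatives of $\log f_{y,z}$ in $(y,z)$ are centered quadratics of bounded variance, and its higher derivatives of fixed order are bounded constants. By (S.2), every fixed derivative of $f_{y,z}$ has bounded $\|\cdot\|_\circ$ norm, uniformly in $p$ and $E$.

Suppose that an alternative model satisfies

$$b_j\le C\varsigma_j\Delta^j,\qquad d_j\le C\varsigma_jH\Delta^{q-j},\qquad j=0,\dots,q. \tag{S.13}$$

Lemma 3 then bounds its divergence from the reference, over all $m$ clusters, by

$$CNH^2\sum_{j=0}^q\varsigma_j^2\Delta^{2(q-j)}\min(1,n\varsigma_j^2\Delta^{2j})\le CNH^2\mathcal I. \tag{S.14}$$

**Step 2: the dimension-free term.** Take $h=0$. Under $\pi^u$, the polynomial $P_j$ remains orthogonal to all lower degrees. Taylor expansion therefore gives $b_j\le C\varsigma_j\Delta^j$.

Next expand $f_{\Delta x,0}$ in $x$ through degree $2q-j$. The polynomial part, multiplied by $P_j$, has the same integral under $\pi^u$ and $\pi^0$. The remainder and its derivative in $x$ have norm $O(\Delta^{2q+1-j})$. Thus (S.13) holds with $H=u\Delta\sigma$.

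Choose $u\Delta=c/(\sigma\sqrt{N\mathcal I})$. Then $u\le c$, because $\varepsilon(D)\le\sigma\le\Delta$, and (S.14) is a small constant. The two sets of precision matrices are at distance at least $c'u\Delta$. Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives an error of order at least $1/(\sigma\sqrt{N\mathcal I})$, with Bayes probability at least $0.4$.

**Step 3: the high-dimensional term.** Take $u=0$ and $h=c\sqrt{D/(N\mathcal I)}\le c\sigma$. Expanding in $z$ gives, in the norm $\|\cdot\|_\circ$,

$$v_j'-v_j=\varsigma_jh\int P_j(x)P_q(x)\,\partial_zf_{\Delta x,0}\,d\pi^0(x)+O(\varsigma_jh^2).$$

The integral is $O(\Delta^{q-j})$, by the orthogonality of $P_q$. Since $h\le\Delta^q$, (S.13) holds with $H=h$.

For $1\le k\le b/4$, there are at least $\exp\{ck\log(b/k)\}$ subsets of $\{1,\dots,b\}$ of size $k$ whose pairwise intersections have size at most $3k/4$ (Massart (2007), Lemma 4.10). Apply this outside the first row and column, once to the diagonal positions and once to the off-diagonal pairs, and keep the larger family. After normalization, we obtain $e^{cD}$ admissibly sparse matrices $E$ with $0\le\langle E,E'\rangle\le3/4$.

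Some atom has $P_q(x)\ne0$. The sets of precision matrices for distinct $E,E'$ are therefore at distance at least

$$h|P_q(x)|\operatorname{dist}(E,\mathbb RE')\ge c'h.$$

By (S.14), the divergence of each model from the reference is a small multiple of $D$. Fano's inequality gives an error of order at least $h$, with Bayes probability at least $0.4$.

Discarding the event on which the heterogeneity is below $\kappa$ costs at most $0.05$. The larger of the bounds in Steps 2 and 3 has order $\varepsilon(D)$, which proves the theorem. ∎

## References

Anandkumar, A., Hsu, D. and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Proc. 25th Conference on Learning Theory*.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K. and Vempala, S. S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *Proc. 54th ACM Symposium on Theory of Computing*.

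Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51**, 62–95.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18**, 7981–8038.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symposium on Theory of Computing*.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

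Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. *Proc. 53rd ACM Symposium on Theory of Computing*.

Maiboroda, R. and Sugakova, O. (2012). Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. *J. Nonparametr. Stat.* **24**, 201–215.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026a). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026b). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Nguyen, V. and Ho, N. (2026). The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267.

Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. *Biometrics* **78**, 524–535.

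Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. *J. Amer. Statist. Assoc.* **116**, 999–1010.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.

Zeng, X., Ma, S. and Zhang, Q. (in press). Grouped heterogeneous Gaussian graphical models for high-dimensional clustered data. *Statist. Sinica*. doi:10.5705/ss.202024.0258.
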